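# The Hirsch bound for Kallio–Porteus methods with reselected bases on nondegenerate linear programs

Claude

*Autonomous unpublished manuscript*

The methods of Kallio and Porteus move several nonbasic variables at once, each in the direction of its reduced cost, as far as feasibility permits. We keep these directions and this step length, but allow the basis to be chosen anew among the positive variables before each iteration. For a primal and dual nondegenerate program with $m$ equations and an optimal solution, the optimum can then be reached from every feasible solution in at most $m$ iterations. This is the Hirsch bound, which fails for the simplex method, and it is attained. If at most two nonbasic variables may move in an iteration, $O(m^3\log m)$ iterations suffice from every extreme point. With one moving variable the same scheme is the simplex method, for which no polynomial bound is known. Both bounds are existence results, whose constructions use optimal bases. An example shows that with an arbitrary choice of entering variable the reduced gradient method can converge to a nonoptimal point.

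*Key words:* Linear Programming, Reduced Gradient Method, Simplex Method, Hirsch Conjecture, Circuit Walks.

## 1. Introduction

We study the linear program (LP):

$$\text{maximize}\quad cx\qquad\text{subject to}\quad Ax=b,\quad x\ge 0,$$

where $A$ is a real $m\times n$ matrix of rank $m\ge1$. Kallio and Porteus [8] described a class of methods for (LP) that contains the simplex method and a form of Wolfe's reduced gradient method [14]. An iteration begins with a feasible solution and a basis. It moves any number of nonbasic variables, each in the direction in which it alone would improve the objective, until some variable falls to zero. They proved finite termination under nondegeneracy, given a particular rule for changing the basis, and left open whether such a rule is needed. They gave no bound on the number of iterations, so it remained unclear what can be gained by moving more than one variable.

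We ask how few iterations these directions permit. For the simplex method this is the monotone diameter problem. There the Hirsch bound of $m$ steps is false [9, 12, 13], and no polynomial bound is known.

We make one change in the scheme of [8]: before each iteration, the basis may be chosen anew among the positive variables. At a nondegenerate extreme point there is only one such basis, so the simplex method gains nothing from the change. Assuming that (LP) is primal and dual nondegenerate and has an optimal solution, we show that $m$ suitably chosen iterations lead from any feasible solution to the optimum (Theorem 6). This number cannot be lowered. Under the same assumptions, two moving variables per iteration are enough for a bound polynomial in the dimensions (Theorem 9). Like diameter bounds, these theorems assert that short runs exist. They do not supply a new algorithm.

## 2. Preliminaries

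We follow the notation of [8] where possible. A *homogeneous solution* is a vector $d$ with $Ad=0$. A *basis index* $\beta$ is a set of $m$ variables whose columns are linearly independent. Given $\beta$ and $j\notin\beta$, let $z^j$ be the homogeneous solution whose $j$th component is one and whose other nonbasic components are zero. The reduced cost of $j$ is $cz^j$, and every homogeneous solution satisfies

$$d=\sum_{j\notin\beta}d_jz^j.\tag{1}$$

We call (LP) *nondegenerate* if, for every basis index $\beta$,

(N1) no basic variable is zero in the basic solution of $\beta$, and

(N2) $cz^j\ne0$ for all $j\notin\beta$.

Throughout Sections 2–6, (LP) is nondegenerate and has an optimal solution. We write $S(x)$ for the support of $x$ and put $\sigma(x):=|S(x)|-m$.

**Lemma 1.** *If $Ax=b$, then $S(x)$ contains a basis index. Hence, for any $G\supseteq S(x)$, the solutions of $Ay=b$ supported in $G$ form an affine space of dimension $|G|-m$.*

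**Proof.** Otherwise $b$ is a combination of fewer than $m$ independent columns. Extending these to a basis contradicts (N1), as in [8, Lemma 5]. ∎

Let $G$ contain the support of a feasible solution, and fix the variables outside $G$ at zero. The restricted program is feasible and bounded, so it has an optimal basis index $\beta(G)\subseteq G$. Put $N(G):=G-\beta(G)$. By (N2), the reduced costs for $\beta(G)$ satisfy

$$cz^j<0\quad\text{for all } j\in N(G).\tag{2}$$

Thus the basic solution $t(G)$ of $\beta(G)$ is the unique optimum of the restricted program. By (N1), its support is $\beta(G)$. Let $x^*$ and $\beta^*$ be the optimal solution and basis index of (LP) itself.

An *exit* of $G$ is a variable in $\beta^*-G$ whose reduced cost for $\beta(G)$ is positive.

**Lemma 2.** (i) *If $\beta^*\not\subseteq G$, then $G$ has an exit. If $G'\supseteq G$ contains an exit of $G$, then $ct(G')>ct(G)$.*

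(ii) *If $i$ is the only exit of $G$, then $y_i>0$ for every feasible $y$ with $S(y)\subseteq G\cup\beta^*$ and $cy>ct(G)$.*

**Remark.** Both theorems rest on the following alternative. If there are two exits, we can enlarge the support. If there is only one, it stays positive once the value $ct(G)$ has been passed.

**Proof.** Let $y$ be feasible and supported in $G\cup\beta^*$. By eq. (1),

$$cy-ct(G)=\sum_{j\notin\beta(G)}y_j\,cz^j,$$

and by (2) only exits can contribute positive terms. This proves (ii). Taking $y=x^*$ proves the first part of (i). For the second part, if $j$ is an exit and $\epsilon>0$ is small, then $t(G)+\epsilon z^j$ is feasible by (N1) and is better than $t(G)$. ∎

## 3. The admissible directions

Let $x$ be feasible. A homogeneous solution $d\neq0$ is *admissible at $x$* if there is a basis index $\beta\subseteq S(x)$ such that every $j\notin\beta$ with $d_j\ne0$ satisfies

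(A1) $d_j>0$ if $x_j=0$, and

(A2) $d_j\,cz^j>0$.

We call these $j$ the *moving variables*. For a given basis, (A1) and (A2) are the conditions 1\* of [8]. They imply $cd>0$.

For a homogeneous solution $d$, let

$$C(d):=\{h\mid Ah=0,\ S(h)\subseteq S(d),\ h_jd_j\ge0\text{ for all }j\}.$$

This is a pointed polyhedral cone. Its dimension $\nu(d)$ equals $|S(d)|$ minus the rank of the columns in $S(d)$.

**Lemma 3.** *Let $x$ be feasible, and let $G\supseteq S(x)$ with $|G-S(x)|\le1$. Let $d\ne0$ be a homogeneous solution supported in $G$, with $d_j\le0$ for $j\in N(G)$ and $d_j\ge0$ for $j\in G-S(x)$. Then $d$ is admissible at $x$, with exactly $\nu(d)$ moving variables.*

**Remark.** The direction has the right signs for $\beta(G)$, but that basis may contain a variable that is zero at $x$. The lemma removes one such variable from the basis without spoiling the signs.

**Proof.** By (1) and (2), $ch>0$ for every nonzero $h\in C(d)$. If $S(d)$ contains a variable that is zero at $x$, call it $i$. Otherwise let $i$ be any element of $S(d)$. Then $T:=S(d)-\{i\}\subseteq S(x)$. Consider the program

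$$\text{minimize}\quad ch\qquad\text{subject to}\quad h\in C(d),\quad h_i=d_i.\tag{3}$$

After the signs of the variables with $d_j<0$ are reversed, this is a program in standard form in the variables of $T$, possibly with redundant equations. The vector $d$ is feasible for it, and its objective is bounded below by zero. It therefore has an optimal basis $\gamma$, which indexes a maximal independent set of the columns in $T$. These columns also span column $i$, because $Ad=0$ and $d_i\neq0$.

By Lemma 1, we can extend $\gamma$ to a basis index $\beta\subseteq S(x)$. Then $\beta\cap S(d)=\gamma$, and for $j\in S(d)-\gamma$ the vector $z^j$ is supported in $\gamma\cup\{j\}$. The optimal basic solution of (3) is $d_iz^i$, whence $d_i\,cz^i>0$. The optimality conditions for (3) read $d_j\,cz^j\ge0$ for $j\in T-\gamma$, and they are strict by (N2). So (A2) holds, and (A1) holds by hypothesis. The number of moving variables is $|S(d)|-|\gamma|=\nu(d)$. ∎

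## 4. The class of methods

The methods considered here have the following form.

1°. Start from a feasible solution $x$.

2°. If $x$ is optimal, stop. Otherwise choose a basis index $\beta\subseteq S(x)$ and a direction $d$ that is admissible with this basis.

3°. Replace $x$ by $x+\theta d$, where $\theta$ is the largest number for which this vector is non-negative. Go to 2°.

The step $\theta$ is positive, by (A1) and because the basic variables are positive. It is finite because $cd>0$. We call a sequence of such iterations a *run*. In [8] the directions are drawn from finite sets that specify the method. A finite run uses finitely many directions, so these can always be included in such sets.

The difference from [8] lies in the basis. There a variable leaves the basis only when it is zero, and a positive variable enters. Here the basic variables are still required to be positive, but positive variables may also leave, and several exchanges may precede an iteration.

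At an extreme point, $\beta=S(x)$ is forced, and the admissible directions are the nonzero non-negative combinations of the improving edge directions. In particular, a run that starts at an extreme point and moves one variable at a time is a run of the simplex method. The two restrictions in 2° are what make the number of iterations a real question. If zero variables could be made basic at will, or if (A2) were weakened to $cd>0$, then $x^*-x$ would be admissible immediately.

## 5. Proof of the Hirsch bound in the nondegenerate case

We use two kinds of iteration, one for each side of the alternative in Lemma 2.

**Lemma 4.** *If $x$ is feasible and $i,k$ are distinct exits of $S(x)$, then one iteration leads from $x$ to a solution with support $S(x)\cup\{i,k\}-\{l\}$ for some $l\in S(x)$.*

**Proof.** Let $S:=S(x)$ and $G:=S\cup\{i,k\}$, and use the basis index $\beta(S)$. The homogeneous solutions supported in $G$ form a space $H$ of dimension $|G|-m$. Those with $d_i>0$, $d_k>0$, and $d_j<0$ for $j\in N(S)$ are admissible, and they form a nonempty open subset of $H$.

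By Lemma 1, the feasible solutions supported in $G$ that have two or more zeros in $G$ lie in finitely many affine spaces of dimension at most $|G|-m-2$. The directions from $x$ to these spaces lie in finitely many proper subspaces of $H$. Choose $d$ in the open set and outside these subspaces. Then exactly one variable falls to zero. ∎

**Lemma 5.** *Let $x$ be feasible, let $i$ be an exit of $S:=S(x)$, and put $G:=S\cup\{i\}$. For every $l\in N(G)$, one iteration leads from $x$ to a solution $y$ with*

$$S(y)=G-\{l\},\qquad ct(S)<cy\le ct(G).$$

**Remark.** Here the support does not grow, but we may choose which variable of $N(G)$ falls to zero.

**Proof.** By Lemma 2(i), $ct(G)>ct(S)$. Hence $i\in\beta(G)$ and $N(G)\subseteq S$. With the vectors $z^j$ of the basis index $\beta(G)$, put

$$y:=t(G)+\epsilon\sum_{j\in N(G)-\{l\}}z^j.$$

For small $\epsilon>0$, this vector is feasible, has the stated support and objective value, and satisfies $y_j<x_j$ for all $j\in N(G)$. By Lemma 3, $y-x$ is admissible at $x$. Since $y_l=0<x_l$, the step ends at $y$. ∎

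**Theorem 6.** *Suppose* (LP) *satisfies* (N1) *and* (N2) *and has an optimal solution. From every feasible solution there is a run of at most $m$ iterations that ends at $x^*$. No iteration in it raises more than two variables from zero.*

**Remark.** Appendix A shows that $m$ iterations can be necessary, for every $m$.

**Proof.** For feasible $x$, let $M(x):=\beta^*-S(x)$. Let $R(x)$ be the set of those $i\in\beta^*$ for which some feasible $v$ satisfies

$$S(v)\subseteq S(x)\cup\beta^*,\qquad cv\ge cx,\qquad v_i=0.$$

Thus $M(x)$ contains the variables of $\beta^*$ that are now zero, and $R(x)$ those that are still liable to be zero. Define

$$\Phi(x):=\max\{\,|M(x)|,\ |R(x)|-\sigma(x)\,\}.$$

Since $\sigma(x)\ge0$, we have $\Phi(x)\le m$.

If $|M(x)|\le1$ and $x\ne x^*$, apply Lemma 3 with $G=S(x)\cup\beta^*$ and $d=x^*-x$. This direction is admissible, and the step ends at $x^*$ because $x^*$ is optimal.

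Now suppose $|M(x)|\ge2$. We shall find an iteration leading to a solution $y$ with $\Phi(y)\le\Phi(x)-1$. Since $\Phi(x)\ge2$ whenever $|M(x)|\ge2$, at most $m-1$ such iterations precede the final one, and the theorem follows.

By Lemma 2(i), $S(x)$ has an exit. In each case below, $S(y)\subseteq S(x)\cup\beta^*$ and $cy>cx$, so that $R(y)\subseteq R(x)$.

If there are at least two exits, take $y$ from Lemma 4. Then $\sigma(y)=\sigma(x)+1$. Two variables leave $M$ and at most one enters it. Both terms in the definition of $\Phi$ decrease.

If $i$ is the only exit, put $G:=S(x)\cup\{i\}$. The set $N(G)$ has $\sigma(x)+1$ elements. Choose $l\in N(G)$, outside $\beta^*$ if possible, and take $y$ from Lemma 5. Then $\sigma(y)=\sigma(x)$. We have $i\in R(x)$ because $x_i=0$, and $i\notin R(y)$ by Lemma 2(ii). Hence

$$|R(y)|-\sigma(y)\le\Phi(x)-1.\tag{4}$$

If $l\notin\beta^*$, then also $|M(y)|=|M(x)|-1$, and we are done.

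Otherwise $N(G)\subseteq\beta^*$ and $|M(y)|=|M(x)|$. The solution $t(G)$ is supported in $S(y)$ and satisfies $ct(G)\ge cy$. It vanishes on $N(G)$ and on $M(x)-\{i\}$, which are disjoint subsets of $\beta^*$. Therefore

$$|R(y)|\ge(\sigma(x)+1)+(|M(x)|-1)=\sigma(y)+|M(y)|.$$

So $\Phi(y)=|R(y)|-\sigma(y)$, and (4) completes the proof. ∎

## 6. Proof of a polynomial bound with two moving variables

The iterations of Section 5 may move many nonbasic variables. We shall replace each of them by a sequence of iterations that move at most two. The support must not shrink along the way, so we first rule out ties in the ratio test.

Let $K$ be the countable field generated by the entries of $A$ and $b$. All basic solutions and all vectors $z^j$ have components in $K$. For feasible $x$, let $K(x)$ be the field obtained by adjoining the components of $x$. By Lemma 1, its transcendence degree over $K$ is at most $\sigma(x)$. Call $x$ *generic* if equality holds. Every extreme point is generic.

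**Lemma 7.** *Let an iteration lead from a generic solution $x$ to $x'$ along $d$. Suppose that either*

(i) *$d$ is a positive multiple of a vector over $K$ and raises at most one variable from zero, or*

(ii) *$d=z^i+\omega z^k$ for the basis index $\beta(S(x))$, where $i,k$ are distinct exits of $S(x)$ and $\omega>0$ is transcendental over $K(x)$.*

*Then exactly one variable falls to zero, and $x'$ is generic.*

**Proof.** In case (i), scale $d$ to have components in $K$. Write $x'=x+\theta d$, and let $u$ be the number of variables raised from zero. At least one variable falls to zero, so $\sigma(x')\le\sigma(x)+u-1$. Both claims follow if $K(x')$ has transcendence degree at least $\sigma(x)+u-1$.

If $u=0$, this holds because $K(x)\subseteq K(x',\theta)$. If $u=1$ and $i$ is the raised variable, then $\theta=x'_i/d_i$, so $K(x)\subseteq K(x')$. If $u=2$, then $\theta=x'_i$ and $\omega=x'_k/x'_i$, so $K(x,\omega)\subseteq K(x')$. ∎

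Put $I(m):=(m+1)\,(2m\ln(4m+1)+1)$.

**Lemma 8.** *Let $x$ be generic, and let $G\supseteq S(x)$ with $|G-S(x)|\le1$ and $m<|G|\le2m$. Then at most $I(m)$ iterations, each with at most two moving variables, lead from $x$ to a generic solution with support $G-\{l\}$ for some $l\in N(G)$.*

**Remark.** The progress estimate adapts that of Natura [10] for circuit walks. The second moving variable serves to restore the variable that blocked the previous step.

**Proof.** Write $t:=t(G)$ and $N:=N(G)$, and fix $q\in N$. We stop as soon as a variable of $N$ is zero. Each direction below is supported in $G$, satisfies Lemma 7(i), and raises the zero variable of $G$ if there is one. Hence every new iterate is generic and has exactly one zero in $G$.

Call $j\in\beta(G)$ *low* if $x_j\le4mt_j$. We divide the run into stages. Let a stage begin at $x^0$, and let $L$ be the set of variables that are low there. The stage ends with the first iteration in which a variable outside $L$ falls to zero. Throughout the stage we aim at the fixed point

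$$y:=t+\frac{t-x^0}{4m}.$$

It is supported in $G$ and satisfies $Ay=b$ and

$$y_j>0\ \ (j\in L),\qquad y_j\le2t_j\ \ (j\in\beta(G)),\qquad y_j=-\frac{x^0_j}{4m}<0\ \ (j\in N).\tag{5}$$

Let $x$ be the current solution. The cone $C:=C(y-x)$ has dimension at most $|G|-m\le m$. By Carathéodory's theorem, $y-x$ is a sum of at most $m$ vectors on extreme rays of $C$. Their signs agree, so one of them, $g$, satisfies

$$|g_j|\le|y_j-x_j|\ \text{ for all }j,\qquad -g_q\ge(x_q-y_q)/m.$$

If $x$ has a zero variable $i\in G$, then $i\in L$, so $y_i-x_i>0$ and $g_i\ge0$. If there is no such variable, or if $g_i>0$, put $d:=g$.

Suppose instead that $g_i=0$. On a bounded cross-section of $C$, the $i$th coordinate is not maximized at the vertex given by $g$, so it increases along some edge. Thus there is an $h$ with $h_i>0$ on an extreme ray adjacent to that of $g$. Put $d:=g+\epsilon h$ with $\epsilon>0$.

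Each extreme ray of $C$ contains a nonzero vector over $K$. We can therefore arrange, with $\epsilon$ as small as we please, that $d$ is a positive multiple of a vector over $K$ and that

$$|d_j|\le2|y_j-x_j|\ \text{ for all }j,\qquad -d_q\ge(x_q-y_q)/m.\tag{6}$$

The cone $C(d)$ is the smallest face of $C$ containing $d$, so $\nu(d)\le2$. By (5), $d_j\le0$ for $j\in N$. Lemma 3 shows that $d$ is admissible with at most two moving variables.

Let $\theta$ be the step along $d$. Since $y_q<0$, (6) gives $\theta\le x_q/(-d_q)<m$. A variable $j$ that increases belongs to $\beta(G)$, and its new value is at most

$$x_j+2m(y_j-x_j)\le2my_j\le4mt_j.$$

Hence low variables remain low.

If the variable $l$ that falls to zero belongs to $L$, then $0<y_l<x_l$. So $|d_l|\le2x_l$ and $\theta\ge\frac12$. By (6), the iteration multiplies $x_q-y_q$ by at most $1-1/(2m)$. This quantity begins the stage at $(4m+1)x_q^0/(4m)$ and is never less than $x_q^0/(4m)$. A stage therefore has at most $2m\ln(4m+1)+1$ iterations.

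At the end of a stage, either a variable of $N$ is zero and we stop, or a variable of $\beta(G)-L$ is zero and hence low. The second outcome enlarges $L$, so there are at most $m+1$ stages. ∎

**Theorem 9.** *Suppose* (LP) *satisfies* (N1) *and* (N2) *and has an optimal solution. From every extreme point there is a run to $x^*$ that has at most two moving variables in each iteration and at most*

$$m+3m\,I(m)=O(m^3\log m)$$

*iterations. From an arbitrary feasible solution, $n-m$ further iterations suffice.*

**Proof.** If $\sigma(x)>0$, choose any basis index in $S(x)$ and move one positive nonbasic variable in its improving direction. The support shrinks. Thus at most $n-m$ iterations lead to an extreme point $\bar x$.

From $\bar x$ we proceed in rounds. Each begins at a generic solution, whose support we denote by $S$. If $S=\beta^*$, that solution is $x^*$. Otherwise, by Lemma 2(i), one of the following cases holds.

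(a) $S$ has exactly one exit $i$. Apply Lemma 8 with $G=S\cup\{i\}$.

(b) $S$ has distinct exits $i,k$. Make one iteration as in Lemma 7(ii), and then apply Lemma 8 with $G=S\cup\{i,k\}$.

(c) $S$ properly contains $\beta^*$. Apply Lemma 8 with $G=S$.

All these sets lie in $S(\bar x)\cup\beta^*$, so $|G|\le2m$. The next round begins with a support $S'=G-\{l\}$, where $l\in N(G)$. Hence $S'\subseteq S\cup\beta^*$ and $t(S')=t(G)$. In particular, once case (c) occurs, only case (c) can follow.

By Lemma 2(i), each round of type (a) or (b) increases $ct(S)$. After a round of type (a) with exit $i$, Lemma 2(ii) shows that the $i$th component of $t(S'')$ is positive for the support $S''$ of every later round. So $i\in S''$, and $i$ is never an exit again. As exits belong to $\beta^*$, there are at most $m$ rounds of type (a).

Rounds of types (a), (b), and (c) change $|S|$ by $0$, $+1$, and $-1$, respectively, and $m\le|S|\le2m$ throughout. Hence there are at most $m$ rounds of type (b) and at most $m$ of type (c). In all, Lemma 8 is used at most $3m$ times, and the rounds of type (b) add at most $m$ iterations. ∎

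## 7. Discussion

Theorem 9 stops one moving variable short of the simplex method, for which the best general bounds are quasi-polynomial [6, 7]. The weights $\epsilon$ and $\omega$ in its proof can be arbitrarily small. Their purpose is to keep variables positive, and thereby eligible for the basis. Theorem 6 shows that, with enough moving variables, the counterexamples of Klee and Walkup [9], Todd [13], and Santos [12] have no counterpart in the present class.

The closest earlier results concern circuit walks. These take maximal steps along homogeneous solutions of minimal support. Borgwardt, Finhold and Hemmecke [3] conjectured the Hirsch bound for such walks. Dadush, Koh, Natura and Végh [4] proved a bound involving a condition number of $A$, and Natura [10] proved $O(m^2\log m)$, also for monotone walks. A circuit step may raise many variables from zero, including ones with unfavorable reduced costs. It need not be admissible, so these bounds do not apply here. Conversely, our directions need not be circuits, so Theorem 6 does not settle the conjecture of [3].

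Several ingredients are borrowed. The low variables in Lemma 8 are the trapped variables of [4, 10], the idea of extrapolating past zero is from [10], and the decomposition into extreme rays of matching sign goes back to Rockafellar [11]. Lemma 2(ii) is the familiar fact behind the count of vertices with one improving edge in a simple polytope [16, Chapter 8]. Fukuda and Terlaky [5] obtained pivot sequences of linear length, but without maintaining feasibility. Bárász and Vempala [1] proposed an algorithm that also follows combinations of improving edge directions.

Reselecting the basis among the positive variables is customary in nonlinear programming. The convex simplex method [15] and textbook forms of the reduced gradient method [2] use the $m$ largest variables. Our choice is more demanding, since it consults optimal bases of (LP) and of restricted programs. We have not obtained a polynomial bound under the basis change of [8], where only a zero variable may leave. Appendix B shows that their scheme does need some rule for the entering variable, even for the reduced gradient direction.

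Condition (N2) is not assumed in [8], but it cannot simply be dropped from Theorem 6. To maximize $x_1$ subject to $x_1+x_2+x_3=1$, $x\ge0$, from $(0,\frac12,\frac12)$ takes two iterations, because (A2) forbids moving a variable with zero reduced cost. Replacing $c$ by $c-\epsilon p$, with $p>0$ in general position and $\epsilon>0$ small, restores (N2). It preserves boundedness and the signs of all nonzero reduced costs. Under (N1) alone, both bounds therefore hold if variables with zero reduced cost may move as this perturbation directs.

## Appendix A. An example where $m$ iterations are needed

Take the polygon with vertices $p_k=(k,k^2)$, $k=0,1,\dots,m+1$, and maximize the first coordinate. The slacks of its $m+2$ edges range over a two-dimensional affine space. They therefore give a program (LP) with $m$ equations and $n=m+2$.

The lines $p_kp_{k+1}$ are tangent to the parabola $\eta=\xi^2+\frac14$, so no three of them are concurrent. Any two of them meet at a point with $0<\xi<m+1$ that lies strictly below the line $p_0p_{m+1}$. This gives (N1). No edge is vertical, which gives (N2).

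At $p_k$, for $1\le k\le m$, the basis is forced and the only admissible direction leads to $p_{k+1}$. Every run from $p_1$ to the optimum thus has $m$ iterations.

## Appendix B. An example where the reduced gradient method needs a rule for the entering variable

The reduced gradient direction has $d_j=cz^j$ for each nonbasic $j$, except that $d_j=0$ when $x_j=0$ and $cz^j\le0$. We use the basis change of [8] without their ordering: the basic variable that falls to zero leaves, and any positive variable that completes a basis may enter.

Let $\phi:=(1+\sqrt5)/2$ and $v_k:=(\cos\frac{4\pi k}5,\sin\frac{4\pi k}5)$, with indices modulo 5. Then

$$v_2=-v_0-\phi v_1,\qquad v_3=\phi(v_0+v_1),\qquad v_4=-\phi v_0-v_1.$$

Consider

$$\text{maximize}\quad u_3-\sum_{k=0}^4x_k\qquad\text{subject to}\quad\sum_{k=0}^4x_kv_k+(u_1,u_2)=\hat b,\quad u_3+u_4=3,\quad x,u\ge0.$$

For the basis $\{x_0,x_1,u_4\}$, the reduced costs of $x_2,x_3,x_4,u_3$ are $-(\phi+2)$, $\sqrt5$, $-(\phi+2)$, $1$. Those of $(u_1,u_2)$ form the vector $2\phi^2(v_0+v_1)$, whose length is less than 4. If $u_1,u_2,x_2>0$ and $x_4=0$, the variables $x_0,\dots,x_4$ change at the rates

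$$(-\lambda_0,-\lambda_1,-\lambda_2,\sqrt5,0),\qquad\text{where }\lambda_0=4\phi+6,\quad\lambda_1=6\phi+5,\quad\lambda_2=\phi+2.$$

Let $\rho\in(0,\frac12)$ solve $\lambda_2\rho+\lambda_1\rho^2+\lambda_0\rho^3=\sqrt5$. Start from

$$x=(\lambda_0,\ \lambda_1+\lambda_0\rho,\ \lambda_2+\lambda_1\rho+\lambda_0\rho^2,\ 0,\ 0),\qquad u_3=0,\quad u_4=3.$$

Choose $u_1,u_2>8$ so that the resulting $\hat b$ is not a multiple of any $v_k$ or of a coordinate vector. Then (N1) holds, and the program has an optimal solution.

The first step has $\theta=1$, and only $x_0$ falls to zero. Let $x_2$ enter the basis. The new vector $(x_1,x_2,x_3,x_4,x_0)$ is $\rho$ times the old vector $(x_0,\dots,x_4)$. By rotational symmetry the process repeats, with steps $1,\rho,\rho^2,\dots$. Their sum is less than 2, so $u_1$ and $u_2$ stay positive and $u_3$ stays below 2. Every optimal solution has $u_3=3$. The method therefore never stops, and its limit is not optimal.

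## References

[1] M. Bárász and S. Vempala, "A new approach to strongly polynomial linear programming", in: *Innovations in Computer Science* (2010) 42–48.

[2] M.S. Bazaraa, H.D. Sherali and C.M. Shetty, *Nonlinear programming: theory and algorithms*, 3rd ed. (Wiley, Hoboken, NJ, 2006) Ch. 10.

[3] S. Borgwardt, E. Finhold and R. Hemmecke, "On the circuit diameter of dual transportation polyhedra", *SIAM Journal on Discrete Mathematics* 29 (2015) 113–121.

[4] D. Dadush, Z.K. Koh, B. Natura and L.A. Végh, "On circuit diameter bounds via circuit imbalances", *Mathematical Programming* 206 (2024) 631–662.

[5] K. Fukuda and T. Terlaky, "On the existence of a short admissible pivot sequence for feasibility and linear optimization problems", *Pure Mathematics and Applications* 10 (1999) 431–447.

[6] G. Kalai, "Upper bounds for the diameter and height of graphs of convex polyhedra", *Discrete and Computational Geometry* 8 (1992) 363–372.

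[7] G. Kalai and D.J. Kleitman, "A quasi-polynomial bound for the diameter of graphs of polyhedra", *Bulletin of the American Mathematical Society* 26 (1992) 315–316.

[8] M. Kallio and E.L. Porteus, "A class of methods for linear programming", *Mathematical Programming* 14 (1978) 161–169.

[9] V. Klee and D.W. Walkup, "The $d$-step conjecture for polyhedra of dimension $d<6$", *Acta Mathematica* 117 (1967) 53–78.

[10] B. Natura, "Circuit diameter of polyhedra is strongly polynomial", arXiv:2602.06958 (2026).

[11] R.T. Rockafellar, "The elementary vectors of a subspace of $R^N$", in: R.C. Bose and T.A. Dowling, eds., *Combinatorial mathematics and its applications* (University of North Carolina Press, Chapel Hill, NC, 1969) 104–127.

[12] F. Santos, "A counterexample to the Hirsch conjecture", *Annals of Mathematics* 176 (2012) 383–412.

[13] M.J. Todd, "The monotonic bounded Hirsch conjecture is false for dimension at least 4", *Mathematics of Operations Research* 5 (1980) 599–601.

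[14] P. Wolfe, "Methods of nonlinear programming", in: J. Abadie, ed., *Nonlinear programming* (Wiley, New York, 1967) Ch. 6.

[15] W.I. Zangwill, "The convex simplex method", *Management Science* 14 (1967) 221–238.

[16] G.M. Ziegler, *Lectures on polytopes* (Springer, New York, 1995).
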